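# Optimal estimation of sparse Gaussian copula correlation matrices after feature screening

Claude

*Autonomous unpublished manuscript*

A correlation matrix is often estimated on only $d$ of the $p$ available features, chosen from the same $n$ observations. We determine what this choice costs in the semiparametric Gaussian copula model. Let the correlation matrix lie in a weak $\ell_q$ ball of radius $s\ge3$, $0\le q<1$, and let the growth conditions of Xue and Zou hold with $d$ in place of $p$. If each feature is ranked by a function of its own empirical distribution, as in the Kolmogorov filter, then the minimax squared $\ell_1$ and $\ell_2$ risks are of order $s^2(\log d/n)^{1-q}$, however large $p$ is. We also show how far this improvement extends. For estimators that are told the selected set but not the selection rule, we prove matching lower and upper bounds for columnwise filters and for arbitrary rules. Under arbitrary rules with $q>0$, the two norms can have different rates and hard thresholding can be suboptimal.

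Keywords and phrases: Correlation matrix, Gaussian copula, Kolmogorov filter, Minimax lower bound, Selection bias, Weak $\ell_q$ ball.

## 1. INTRODUCTION

Analysts of high-dimensional data commonly discard most features before they study correlations. In their analysis of the Arcene data, Xue and Zou [17] keep 200 of 10,000 features by the Kolmogorov filter [11]. They then threshold the rank correlations of these features, computed from the same patients. Their minimax theory concerns a fixed set of features. It reaches a selected set only through the full matrix, so its bound depends on every feature that was discarded. We study the selected matrix directly, in the same model.

> *The semiparametric Gaussian copula model.* The rows of the $n\times p$ data matrix $\mathbf X$ are independent copies of $(X_1,\ldots,X_p)$, where
> $$(f_1(X_1),\ldots,f_p(X_p))\sim N_p(0,\Sigma).\tag{1}$$
> The $f_j$ are unknown and strictly increasing, and $\Sigma=(\sigma_{ij})$ is a correlation matrix, possibly singular.

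Write $X^j$ for column $j$ of $\mathbf X$ and $Z^j=f_j(X^j)$ for the latent column. A *selection rule* returns a set $\hat S=\hat S(\mathbf X,W)$ of $d$ features, where the side information $W$ is independent of $\mathbf X$. We consider three nested classes of rules.

- $\mathcal A$ contains all measurable rules.
- $\mathcal C$ contains the *columnwise filters*. These keep the $d$ largest of the real scores $T_j=\psi_j(X^j,W)$, with ties going to the smaller index. The measurable functions $\psi_j$ are arbitrary.
- $\mathcal M$ contains the *marginal filters*. These are columnwise filters in which each $\psi_j$ is symmetric in the $n$ entries of $X^j$.

Fixed sets and variance filters belong to $\mathcal M$. So do the Kolmogorov, Wilcoxon and $t$ filters: take $\mathbf X$ to be one group of patients and $W$ to be the other.

The target is the principal submatrix $\Sigma_{\hat S}$, and we ask two questions.

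1. For which rules can $\log p$ in the risk bound of [17] be replaced by $\log d$?
2. When it cannot, what is the exact cost of selection, and which estimator attains it?

For $0\le q<1$, let $\mathcal G_q$ be the set of distributions (1) whose correlation matrix lies in the weak $\ell_q$ ball of radius $s$:
$$\#\{j\ne i:|\sigma_{ij}|>t\}\le st^{-q}\qquad\text{for all } i \text{ and all } t>0.\tag{2}$$
For constants $\nu>1$ and $M_0$, we assume
$$n^\nu\le d\le p,\qquad 3\le s\le M_0\,n^{(1-q)/2}(\log d)^{(q-3)/2}.\tag{3}$$
Apart from $s\ge 3$, these are the conditions of [4, 17] with $d$ in place of $p$. They place no upper bound on $p$.

An estimator $\hat\Gamma$ sees all of $\mathbf X$ and the set $\hat S$, but not the rule or $W$. For a class $\mathcal S$ of rules and $a=1,2$, its maximal risk in the matrix $\ell_a$-norm is
$$R_a(\hat\Gamma,\mathcal S)=\sup_{\mathcal G_q}\ \sup_{\hat S\in\mathcal S}E\|\hat\Gamma(\mathbf X,\hat S)-\Sigma_{\hat S}\|_{\ell_a}^2 .$$
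Put
$$\epsilon=\frac{\log d}{n},\qquad \delta=\min\Big\{1,\frac{\log p}{n}\Big\},$$
and define $\Psi_a(\mathcal S)$ by the following table.

| Class $\mathcal S$ | $\Psi_2(\mathcal S)$ | $\Psi_1(\mathcal S)$ |
|---|---|---|
| $\mathcal M$ | $\epsilon^{1-q}$ | $\epsilon^{1-q}$ |
| $\mathcal C$ | $\epsilon^{1-q}+\delta^{2(1-q)}$ | $\epsilon^{1-q}+\delta^{2(1-q)}$ |
| $\mathcal A$ | $\epsilon^{1-q}+\delta^{2(1-q)/(2-q)}$ | $\delta^{1-q}$ |

Unless they are called absolute, the positive constants $c,C,n_0$ may depend on $(q,\nu,M_0)$, and on nothing else.

**Theorem 1.** *Assume (3) and $n\ge n_0$. For $\mathcal S\in\{\mathcal M,\mathcal C,\mathcal A\}$ and $a=1,2$,*
$$\inf_{\hat\Gamma}R_a(\hat\Gamma,\mathcal S)\ge c\,s^2\,\Psi_a(\mathcal S).$$

**Theorem 2.** *Under the same conditions, the rank-based estimators of Section 2.2 satisfy*
$$R_a(\hat\Gamma,\mathcal S)\le C\,s^2\,\Psi_a(\mathcal S).$$
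*Except when $(\mathcal S,a)=(\mathcal A,2)$, the estimator is hard thresholding at a level that does not depend on $q$ or $s$.*

A fixed set of $d$ features has rate $s^2\epsilon^{1-q}$. By the two theorems, selection leaves this rate unchanged in exactly the following cases:

- marginal filters, for every $p$;
- columnwise filters, when $\log p=O(\sqrt{n\log d})$;
- arbitrary rules under the $\ell_2$-norm, when $\log p=O(n^{q/2}(\log d)^{1-q/2})$;
- arbitrary rules under the $\ell_1$-norm, when $\log p=O(\log d)$.

In particular, screening by the Kolmogorov filter and then thresholding keeps the fixed-set rate even when $\log p\gg n$. No sure screening property is needed, and the selected features may all be noise. Sample splitting, which would change the selected set, is also unnecessary.

The fixed-set rate is due to [4] for sub-Gaussian data and to [17] for copulas. Entrywise and sparse spectral bounds for rank correlation matrices appear in [1, 10, 12, 16], and recently in [18] for normal scores. On a selected set these bounds carry $\log p$. The closest idea to ours is independent filtering [3], which uses a filter that is independent of a test statistic under the null hypothesis. Here it covers the pairs with $\sigma_{ij}=0$. For correlated pairs a marginal filter can create real bias (Proposition 1), so a different argument is required. Protection against an unknown rule is the viewpoint of [2]. The refinement in [19] corrects only for the plausible selections, but these involve a constant fraction of all features when the scores are exchangeable.

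Section 2 proves Theorems 1 and 2. Section 3 treats support recovery, and Section 4 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. MAIN RESULTS

We may take all estimators to be symmetric, since passing to a nearest symmetric matrix at most doubles the error. For symmetric matrices the $\ell_2$-norm is at most the $\ell_1$-norm. Integrating (2) gives
$$\sum_{j\ne i}\min(|\sigma_{ij}|,t)\le\frac{s\,t^{1-q}}{1-q},\qquad \|\Sigma\|_{\ell_2}\le1+\frac{s}{1-q}.\tag{4}$$

### 2.1 Proof of the lower bounds

Under (3), the minimax squared $\ell_2$ risk for a $d$-dimensional normal sample, with correlation matrix satisfying (2), is at least $cs^2\epsilon^{1-q}$. This is [17, Theorem 1], obtained from the unit-diagonal normal family in the proof of [4, Theorem 2]. Append $p-d$ independent noise features and take $\hat S=\{1,\ldots,d\}$. This gives the lower bound $cs^2\epsilon^{1-q}$ for all three classes and both norms.

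The same bound holds if the rule is known to be the Kolmogorov filter. It suffices to give the first $d$ features disjoint supports in the two groups.

If $p<d^8$, then $\delta\le8\epsilon$ and Theorem 1 follows. So assume $p\ge d^8$. We show that selecting among independent columns can imitate a correlated sample. The device is a sequential form of the likelihood encoder of information theory [15].

Let $Y_0$ be a random vector, and let $\mu$ be a law on $\mathbb R^n$ that may depend on $Y_0$. For $l=1,\ldots,k$, suppose that $Y_l$ has a positive conditional density $w_l$ with respect to $\mu$, given $Y_0,\ldots,Y_{l-1}$. For $N>k$, define two laws of $(Y_0,V_1,\ldots,V_N,J_1,\ldots,J_k)$.

- *Selection, $P$.* Given $Y_0$, the $V_j$ are independent with law $\mu$. The index $J_l$ is drawn from the unused indices with probability proportional to $w_l(V_j)$. Here $w_l$ is computed with $V_{J_1},\ldots,V_{J_{l-1}}$ in place of $Y_1,\ldots,Y_{l-1}$.
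- *Planting, $Q$.* The $J_l$ are uniformly chosen distinct indices, independent of the $Y_l$, and $V_{J_l}=Y_l$. The other $V_j$ are drawn independently from $\mu$.

**Lemma 1.** *If $E\,w_l(Y_{l'})\le\Lambda$ for all $1\le l\le l'\le k$, then $\mathrm{KL}(Q,P)\le k^2\Lambda/(N-k)$.*

*Proof.* Let $\bar w_l$ be the average of $w_l(V_j)$ over $j\notin\{J_1,\ldots,J_{l-1}\}$. Take as reference measure the $P$-law of $(Y_0,V_1,\ldots,V_N)$ times counting measure. The density of $Q$ is $\prod_l w_l(V_{J_l})/(N-l+1)$, and the density of $P$ is this product divided by $\prod_l\bar w_l$. An unplanted column has $E_Qw_l(V_j)=1$, so $E_Q\bar w_l\le1+k\Lambda/(N-k)$. Jensen's inequality gives
$$\mathrm{KL}(Q,P)=\sum_lE_Q\log\bar w_l\le \frac{k^2\Lambda}{N-k}.\qquad\square$$

Suppose that all $w_l$ equal one function $w$ determined by $Y_0$. Then $P$ can be realized by keeping the $k$ largest values of $w(V_j)/e_j$, where the $e_j$ are independent standard exponential variables. This follows from lack of memory. In this case the rule is a columnwise filter with $W=(Y_0,e_1,\ldots,e_N)$.

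**Gaussian targets.** Take $\mu=N(0,I_n)$. Let the rows of $(Y_0,\ldots,Y_k)$ be independent copies of a centered Gaussian vector $(y_0,\ldots,y_k)$ with unit variances. Suppose that every $\bar y_l=E(y_l\mid y_0,\ldots,y_{l-1})$ has variance at most $b^2\le1/16$.

Each row contributes a factor of at most $(1-b^2)^{-1/2}e^{y\bar y_l}$ to $w_l$, where $y$ is the corresponding coordinate of the argument. For $l'\ge l$, the covariance $\beta=\mathrm{cov}(y_{l'},\bar y_l)=\mathrm{cov}(\bar y_{l'},\bar y_l)$ satisfies $|\beta|\le b^2$. Therefore
$$Ee^{y_{l'}\bar y_l}=\{(1-\beta)^2-\mathrm{var}(\bar y_l)\}^{-1/2}\le(1-3b^2)^{-1/2}.$$
Since $(1-b^2)(1-3b^2)\ge1-4b^2\ge e^{-8b^2}$, Lemma 1 applies with
$$\Lambda=e^{4nb^2}.\tag{5}$$

**Embedding in $\mathcal G_q$.** Set $b^2=\delta/16$, $r=\lfloor s/2\rfloor$ and $N=\lfloor(p-d)/r\rfloor$. Let $\Gamma=(\gamma_{ll'})$ be the correlation matrix of $(y_1,\ldots,y_k)$, and suppose that
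$$kr\le d,\qquad \max_l\sum_{l'\ne l}|\gamma_{ll'}|^q\le1\qquad(0^0=0).\tag{6}$$
Form $\mathbf X$ from $r$ copies of each $V_j$ and $p-Nr$ independent noise columns. Let $\hat S$ consist of the copies of $V_{J_1},\ldots,V_{J_k}$ and $d-kr$ fixed noise columns. A columnwise rule stays columnwise: apply $\arctan$ to its scores and give the noise columns scores $\pm2$.

Under $P$ the data have one correlation matrix $\Sigma^0$. Under $Q$, given the $J_l$, the data are normal and the rule is constant. In both cases the off-diagonal entries of a row have $q$th powers summing to at most $2r-1\le s$, so the distributions belong to $\mathcal G_q$.

Since $k,r\le d\le p^{1/8}$, we have $N-k\ge p^{3/4}$. Lemma 1 and (5) give $\mathrm{KL}(Q,P)\le p^{-1/4}\le1/4$. By Pinsker's inequality, the two laws of $(\mathbf X,\hat S)$ are within $1/2$ in total variation.

Under $Q$, the target is at $\ell_a$ distance $r\|\Gamma-I\|_{\ell_a}$ from $\Sigma^0_{\hat S}$. Consider the event that $\hat\Gamma$ is within half this distance of $\Sigma^0_{\hat S}$. Either it has $Q$-probability at least $1/4$, or its complement has $P$-probability at least $1/4$. Hence, whenever the selection rule belongs to $\mathcal S$,
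$$R_a(\hat\Gamma,\mathcal S)\ge r^2\|\Gamma-I\|_{\ell_a}^2/16.\tag{7}$$

**Three choices of $\Gamma$.** Below, the $z_l$ are independent standard normal variables. In (ii) and (iii), $y_0$ is independent of the rest.

(i) *A common factor.* Take $y_l=by_0+\sqrt{1-b^2}\,z_l$ and $k-1=\lfloor b^{-2q}\rfloor$. All $w_l$ coincide, so the rule belongs to $\mathcal C$. Here
$$\|\Gamma-I\|_{\ell_2}=(k-1)b^2\ge b^{2(1-q)}/2.$$

(ii) *A clique.* Let all correlations equal $\rho=b^{2/(2-q)}$, with $k-1=\lfloor\rho^{-q}\rfloor$. For $l\ge2$,
$$\mathrm{var}(\bar y_l)=\frac{(l-1)\rho^2}{1+(l-2)\rho}\le\rho^{2-q}=b^2.$$
Here $\|\Gamma-I\|_{\ell_2}=(k-1)\rho\ge b^{2(1-q)/(2-q)}/2$.

(iii) *A star.* Take $y_l=by_1+\sqrt{1-b^2}\,z_l$ for $l\ge2$, with $k-1=\lfloor b^{-q}\rfloor$. Here $\|\Gamma-I\|_{\ell_1}\ge(k-1)b\ge b^{1-q}/2$.

In each case the choice of $k$ gives the second condition in (6). Also $k\le17n^q$, so $kr\le Cn^{(1+q)/2}\le d$ for large $n$. Substituting (i)–(iii) in (7) completes the proof of Theorem 1.

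### 2.2 The estimators and the upper bounds

Let $\hat r_{ij}$ be Spearman's rank correlation. As in [17], put $\hat\sigma_{ij}=2\sin(\pi\hat r_{ij}/6)$. Our main tool is the following inequality, proved in Appendix A.1. It needs neither (2) nor (3).

**Theorem 3.** *Let $n\ge3$ and $2\le d\le p$. Let $\Sigma$ in (1) be any correlation matrix, and put $\kappa=\|\Sigma\|_{\ell_2}$. There are absolute constants $c,C$ such that, for every marginal filter and every $t>0$,*
$$\Pr\Big(\max_{i,j\in\hat S}|\hat\sigma_{ij}-\sigma_{ij}|>t\Big)\le C(d+\kappa)^2e^{-cnt^2}.$$
*For a columnwise filter the same bound holds with $t+C\log p/n$ in place of $t$ on the left.*

Let $\hat\Gamma_\lambda$ have unit diagonal and off-diagonal entries $\hat\sigma_{ij}I(|\hat\sigma_{ij}|>\lambda)$, $i,j\in\hat S$. For a large absolute constant $C_0\ge4$, set
$$\lambda_{\mathcal M}=C_0\epsilon^{1/2},\qquad\lambda_{\mathcal C}=C_0(\epsilon^{1/2}+\delta),\qquad\lambda_{\mathcal A}=C_0\delta^{1/2}.$$
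Whenever $s\le d$, Theorem 3 and (4) show that every rule in $\mathcal S$ satisfies
$$\Pr\Big(\max_{i,j\in\hat S}|\hat\sigma_{ij}-\sigma_{ij}|>\lambda_{\mathcal S}/2\Big)\le Cd^{-4}.\tag{8}$$
For $\mathcal A$, apply Theorem 3 with all $p$ features retained. If $\delta=1$, the claim is trivial for $\mathcal C$ and $\mathcal A$.

Outside the event in (8), each off-diagonal entry of $\hat\Gamma_{\lambda_{\mathcal S}}$ has error at most $\min(|\sigma_{ij}|,3\lambda_{\mathcal S}/2)$. The $\ell_1$ error never exceeds $2d$. By (4),
$$R_2(\hat\Gamma_{\lambda_{\mathcal S}},\mathcal S)\le R_1(\hat\Gamma_{\lambda_{\mathcal S}},\mathcal S)\le Cs^2\lambda_{\mathcal S}^{2(1-q)}+Cd^{-2}\le Cs^2\Psi_1(\mathcal S).$$
This proves Theorem 2 except when $(\mathcal S,a)=(\mathcal A,2)$.

For that case we use a masked estimator in the sense of [8], with the mask chosen from the data. Put
$$\vartheta=\epsilon^{1/2}+\delta^{1/(2-q)},\qquad k=\lceil\vartheta^{-q}\rceil,\qquad\bar k=\lceil s\rceil k.$$
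Then $\vartheta^{2(1-q)}$ has the order of $\Psi_2(\mathcal A)$. If $\vartheta\ge1$, the identity matrix attains the rate by (4). So assume $\vartheta<1$.

For a graph $F$, write $\deg F$ for its maximum degree. Let $B_F$ keep the entries of $B$ on the edges of $F$ and be zero elsewhere, including the diagonal. Let $|B|$ be the entrywise absolute value. On symmetric matrices indexed by $\hat S$, define the seminorm
$$\|B\|_*=\max_{\deg F\le2\bar k}\big\||B|_F\big\|_{\ell_2}.$$
With $\hat\Sigma=(\hat\sigma_{ij})_{i,j\in\hat S}$, the estimator is
$$\tilde\Gamma=I+\hat\Sigma_{\hat F},\qquad\hat F\in\arg\min_{\deg F\le\bar k}\|\hat\Sigma-\hat\Sigma_F\|_*.$$
Appendix A.2 proves that
$$R_2(\tilde\Gamma,\mathcal A)\le Cs^2\vartheta^{2(1-q)},\tag{9}$$
which completes the proof of Theorem 2.

Two complements are proved in Appendix A.3. The first shows that $\kappa$ cannot be deleted from Theorem 3: for unrestricted $\Sigma$, even a marginal filter costs $\log p$. The second shows that no fixed threshold can replace $\tilde\Gamma$ when $q>0$ and $\log d\ll\log p\ll n$.

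**Proposition 1.** *Let $d=2$ and $p\ge10$. For every estimator there are a distribution (1) and a marginal filter under which, with probability at least $1/4$, the selected correlation is estimated with error at least $c\delta^{1/2}$. The constant $c$ is absolute.*

**Proposition 2.** *Assume (3) and $n\ge n_0$. Then $R_2(\hat\Gamma_\lambda,\mathcal A)\ge cs^2\delta^{1-q}$ for every nonrandom $\lambda\ge0$.*

## 3. SPARSE RECOVERY AFTER SCREENING

When $q=0$, one may also ask for the zero pattern of $\Sigma_{\hat S}$. The recovery theorem of [17] requires nonzero entries of order at least $(\log p/n)^{1/2}$. After a marginal filter, the right order is $(\log d/n)^{1/2}$. Let $\mathcal G_0(\gamma)$ be the subset of $\mathcal G_0$ in which every nonzero correlation has magnitude at least $\gamma$.

**Theorem 4.** *Let $n\ge3$, $10\le d\le p$, $\log d\le n$ and $1\le s\le d$. For $\mathcal S\in\{\mathcal M,\mathcal C,\mathcal A\}$, the following hold with absolute constants.*

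*(a) If $\gamma\ge2\lambda_{\mathcal S}$, then $\hat\Gamma_{\lambda_{\mathcal S}}$ has the support of $\Sigma_{\hat S}$ with probability at least $1-Cd^{-4}$, uniformly over $\mathcal G_0(\gamma)$ and $\mathcal S$.*

*(b) If $\gamma\le c\lambda_{\mathcal S}$, then every support estimator errs with probability at least $1/4$ for some distribution in $\mathcal G_0(\gamma)$ and some rule in $\mathcal S$.*

*Proof.* Part (a) follows from (8).

For (b), first take $\hat S=\{1,\ldots,d\}$. Apply Lemma 1 with $k=1$, $N=d-1$, $Y_0=X^1$ and $\mathrm{corr}(y_0,y_1)=\epsilon^{1/2}/4$, without revealing $J_1$. The other $p-d$ features are noise. By (5), $\mathrm{KL}(Q,P)\le d^{1/4}/(d-2)\le1/4$. The off-diagonal support is empty under $P$ and is one pair under $Q$. This proves the claim for $\gamma\le\epsilon^{1/2}/4$, which suffices for $\mathcal M$, and for all three classes if $p<d^8$.

If $p\ge d^8$, use also constructions (i) and (iii) with $k=2$ and $r=1$. They plant one pair, with correlation $\delta/16$ for $\mathcal C$ and $\delta^{1/2}/4$ for $\mathcal A$. $\square$

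## 4. DISCUSSION

The side information $W$ must be independent of $\mathbf X$. Screening against class labels is covered by conditioning on the labels and estimating within a class. Screening against a continuous response that depends on the features is not covered.

The terms involving $\delta$ in Theorem 1 concern an estimator that does not know the rule, and a particular known rule may cost less. For $s\ge4$ their proofs use repeated features, so a class with bounded eigenvalues may have a smaller dependence on $s$. Finally, $\tilde\Gamma$ uses $(q,s)$ and a combinatorial search. We have not shown that its rate can be attained adaptively or in polynomial time.

## APPENDIX A. TECHNICAL PROOFS

For $x,y\in\mathbb R^3$ without ties, let
$$h(x,y)=\frac12\sum\mathrm{sign}(x_a-x_b)\,\mathrm{sign}(y_a-y_c),$$
where the sum is over the six permutations $(a,b,c)$ of $(1,2,3)$. Direct evaluation shows that $h=1$ if at most one of the three pairs is discordant, and $h=-1$ otherwise. In particular, $h(x,y)=h(y,x)=-h(x,-y)$. If the $(x_a,y_a)$ are independent standard bivariate normal pairs with correlation $\rho$, then
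$$Eh=\theta(\rho):=\frac6\pi\arcsin\frac\rho2 .$$

Let $U_{ij}$ be the U-statistic with kernel $h$ computed from $(Z^i,Z^j)$, and put $\Xi_{ij}=U_{ij}-\theta(\sigma_{ij})$. Hoeffding's identity [6] is $(n+1)\hat r_{ij}=(n-2)U_{ij}+3\hat\tau_{ij}$, where $\hat\tau_{ij}$ is Kendall's tau. Thus
$$|\hat\sigma_{ij}-\sigma_{ij}|\le\frac\pi3\Big(|\Xi_{ij}|+\frac6n\Big).\tag{10}$$

Put $m=\lfloor n/3\rfloor$. We use Hoeffding's representation [7]: $mU_{ij}$ is the average, over all permutations of the rows, of the sum of the kernel over $m$ disjoint triples.

### A.1 Proof of Theorem 3

The proof upgrades Hoeffding's exponential bound to a bound on an operator norm. That bound remains useful on selection events of arbitrarily small probability.

Work in complex $L^2$ of the standard Gaussian measure on $\mathbb R^3$. The Mehler operator $K_z$, $|z|\le1$, multiplies the Hermite component of degree $l$ by $z^l$. Let $\phi_{ab}$ be multiplication by $\mathrm{sign}(x_a-x_b)$. For real $u$, define
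$$H_z=\frac12\sum\phi_{ab}K_z\phi_{ac},\qquad M_z=e^{-u\theta(z)}(K_z\cosh u+H_z\sinh u).$$
These operators are analytic in $|z|<1$. Since $h=\pm1$, for real $f,g$ and correlation $\rho\in[-1,1]$ we have
$$\langle f,M_\rho g\rangle=E\big[f(x)g(y)e^{u\{h(x,y)-\theta(\rho)\}}\big].$$

**Lemma 2.** *If $|u|\le1/2$, then $\|M_z\|\le1+Cu^2$ for all complex $|z|\le1/2$ and all real $z\in[-1,1]$. The constant $C$ is absolute.*

Perturbation bounds of this type are familiar for Markov chains [9], with a constant that depends on the spectral gap. Here the gap vanishes as $|\rho|\to1$, and the constant must stay bounded.

*Proof. Complex $z$.* Uniformly in $|z|\le1/2$, we have $M_z=K_z+uB_z+O(u^2)$, where $B_z=H_z-\theta(z)K_z$ has bounded norm. The identity $\langle1,B_z1\rangle=0$ holds for real $z$, and hence for complex $z$.

Let $f,g$ be unit vectors whose components orthogonal to the constants have norms $\alpha,\beta$. Then $|\langle f,B_zg\rangle|\le C(\alpha+\beta)$, and
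$$|\langle f,K_zg\rangle|\le\sqrt{(1-\alpha^2)(1-\beta^2)}+\frac{\alpha\beta}2\le1-\frac{\alpha^2+\beta^2}4.$$
Maximizing over $\alpha,\beta$ gives $|\langle f,M_zg\rangle|\le1+Cu^2$.

*Real $z=\rho$.* The substitution $(y,u)\to(-y,-u)$ reduces the claim to $\rho\ge0$, and $M_1$ is the identity. So let $\rho=\cos\alpha$ with $0<\alpha\le\pi/2$. The operator $M_\rho$ is self-adjoint with a nonnegative kernel. It therefore suffices to bound $\langle f,M_\rho f\rangle$ for $f\ge0$ with $Ef^2=1$. Put
$$\mathcal E=1-Ef(x)f(y)=\tfrac12E\{f(x)-f(y)\}^2\ge(1-\rho)\,\mathrm{var}(f).$$
Using $e^v\le1+v+v^2$ for $|v|\le1$, and then Cauchy–Schwarz to replace $f(y)$ by $f(x)$, we get
$$\langle f,M_\rho f\rangle\le1-\mathcal E+4u^2+|u|\Big(2\sqrt{2\mathcal E}+\big|E[f(x)^2(h-\theta)]\big|\Big).$$
It is thus enough to prove
$$\big|E[f(x)^2(h-\theta)]\big|\le C\sqrt{\mathcal E}.\tag{11}$$

Let $x'$ be an independent copy of $x$, and set $x(t)=x\cos t+x'\sin t$. This process is stationary, and we may take $y=x(\alpha)$. Let $N=\lfloor\pi/\alpha\rfloor$, and let $g_l$ be the indicator that $h(x(l\alpha),x((l+1)\alpha))=-1$.

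Almost surely, each of the three coordinate differences of $x(t)$ changes sign exactly once on $[0,\pi]$. A step with $g_l=1$ uses at least two of these three changes. Hence $\sum_{l=0}^{N-1}g_l\le1$. Define
$$\bar g=\frac1N\sum_{l=0}^{N-1}g_l\in[0,1/N],\qquad G_j=\sum_{l=0}^{N-1}\Big(1-\frac{l+1}N\Big)g_{l+j}\in[0,1].$$
Then $g_0=\bar g+G_0-G_1$. Stationarity gives $E\bar g=Eg_0$ and $Ef(x)^2G_0=Ef(y)^2G_1$. Therefore
$$E[f(x)^2(g_0-Eg_0)]=E[\{f(x)^2-1\}\bar g]+E[\{f(y)^2-f(x)^2\}G_1].$$

The second term has magnitude at most $2\sqrt{2\mathcal E}$, by Cauchy–Schwarz. For the first, note that
$$E|f^2-1|\le\|f-1\|_2\|f+1\|_2=2\sqrt{\mathrm{var}(f)},\qquad 1-\rho\ge\frac{2\alpha^2}{\pi^2}\ge\frac1{2N^2}.$$
So its magnitude is also at most $2\sqrt{2\mathcal E}$. Since $h-\theta=-2(g_0-Eg_0)$, this proves (11). $\square$

**Lemma 3.** *Let $\chi_1,\ldots,\chi_p$ be indicator functions on $\mathbb R^n$, with $D=\sum_jE\chi_j(Z^j)\ge1$. For $|u|\le1/2$,*
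$$\sum_{i,j}E\big[\chi_i(Z^i)\chi_j(Z^j)e^{um\Xi_{ij}}\big]\le e^{Cnu^2}\big(D^2p^{2|u|}+14\kappa D\big),$$
*with $C$ absolute. If every $\chi_j$ is symmetric, the factor $p^{2|u|}$ can be deleted.*

*Proof.* By Hoeffding's representation and Jensen's inequality, it suffices to treat one permutation of the rows. After relabelling the rows, the quantity to be bounded is $\sum_{i,j}\langle\chi_i,L_{\sigma_{ij}}\chi_j\rangle$. Here $L_z$ is the tensor product of $m$ copies of $M_z$ and the Mehler operator on the remaining $n-3m$ coordinates.

On the domain of Lemma 2, $\|L_z\|\le A:=e^{Cnu^2}$. Write
$$L_z=L_0+zL_0'+z^2R_z.$$
Cauchy's estimate gives $\|L_0'\|\le2A$. The triangle inequality then gives $\|R_z\|\le12A$ on $|z|=1/2$ and for real $1/2\le|z|\le1$. The maximum principle extends this bound to $|z|<1/2$.

By the Schur product theorem, every Hadamard power $\Sigma^{\circ l}$, $l\ge1$, has spectral norm at most $\kappa$. Also $\sum_j\|\chi_j\|_2^2=D$. Hence
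$$\Big|\sum_{i,j}\sigma_{ij}\langle\chi_i,L_0'\chi_j\rangle\Big|\le\|\Sigma\otimes L_0'\|\,D\le2A\kappa D,$$
$$\sum_{i,j}\sigma_{ij}^2|\langle\chi_i,R_{\sigma_{ij}}\chi_j\rangle|\le12A\sum_{i,j}\sigma_{ij}^2\|\chi_i\|_2\|\chi_j\|_2\le12A\kappa D.$$

It remains to treat $L_0$. Put $\chi=\sum_j\chi_j$ and $v=\tanh u$. Let $Z,Z'$ be independent $N(0,I_n)$ vectors, and let $h_l$ be the kernel on their $l$th triple. Then
$$\langle\chi,L_0\chi\rangle=(\cosh u)^m\,E\Big[\chi(Z)\chi(Z')\prod_{l=1}^m(1+vh_l)\Big].\tag{12}$$
If $\chi$ is symmetric, then $\chi(Z)\chi(Z')$ depends only on the order statistics, which are independent of the ranks. The expectation in (12) then equals $D^2$.

In general, put $r=1/(1-|v|)$. For independent $x,y$, the kernel $h$ has conditional mean zero given either argument. So, for bounded $f,g\ge0$ with mean one,
$$E[f(x)g(y)(1+vh)]\le1+|v|\,\|f-1\|_1\|g-1\|_1\le e^{|v|(Ef\log f+Eg\log g)}\le\|f\|_r\|g\|_r.$$
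The second step uses Pinsker's inequality. The third uses Jensen's inequality in the form $\log Ef^r\ge(r-1)Ef\log f$.

By homogeneity, the resulting bound holds for all bounded $f,g\ge0$. The factors $1+vh_l$ are nonnegative, so we can apply it one triple at a time. This bounds the expectation in (12) by $\|\chi\|_r^2$. Since $0\le\chi\le p$ and $E\chi=D\ge1$,
$$\|\chi\|_r^2\le(p^{r-1}D)^{2/r}\le p^{2|u|}D^2.\qquad\square$$

*Proof of Theorem 3.* Condition on $W$, so that $T_j$ is a function of $Z^j$. We enlarge $\hat S$ to a set $S_0$ whose membership is decided one column at a time.

Fix $x\ge0$ and put $D_0=2(d+\kappa)e^x$. If $D_0\ge p$, let $S_0$ contain all features. Otherwise choose $\tau$ with
$$\sum_j\Pr(T_j>\tau)\le D_0\le\sum_j\Pr(T_j\ge\tau).$$
Then choose $j_0$ so that
$$S_0=\{j:T_j>\tau\}\cup\{j\le j_0:T_j=\tau\}$$
has expected size between $D_0$ and $D_0+1$. In either case put $\chi_j(Z^j)=I(j\in S_0)$, so that $D=E|S_0|\le D_0+1$.

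The set $S_0$ is an initial segment of the ranking. It therefore contains $\hat S$ whenever $|S_0|\ge d$. Write $\chi_{j,l}$ for the Hermite component of $\chi_j$ of degree $l$. The standard expansion (compare [5]) gives
$$\mathrm{var}|S_0|=\sum_{l\ge1}\sum_{i,j}\sigma_{ij}^l\langle\chi_{i,l},\chi_{j,l}\rangle\le\kappa D.$$
If $D_0<p$, Chebyshev's inequality yields $\Pr(\hat S\not\subset S_0)\le4\kappa/D\le2e^{-x}$. Otherwise this probability is zero.

Put $\eta=0$ for a marginal filter and $\eta=2\log p/m$ for a columnwise filter. Since $|\Xi_{ij}|\le2$, we may assume $t\le2$. Apply Markov's inequality and Lemma 3 with $u=\pm c_0t$, for a small absolute constant $c_0$. This gives
$$\Pr\Big(\max_{i,j\in\hat S}|\Xi_{ij}|>t+\eta\Big)\le2e^{-x}+C(d+\kappa)^2e^{2x-c_1nt^2}.$$
Take $x=c_1nt^2/3$ and use (10). The term $6/n$ is absorbed into the constants, because the theorem is trivial for $t=O(1/n)$. $\square$

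### A.2 Proof of Equation (9)

Call a set $T$ of features *weakly correlated* if $\sum_{j\in T\setminus\{i\}}|\sigma_{ij}|\le1/2$ for all $i\in T$. Write $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

**Lemma 4.** *Let $T$ be weakly correlated, and let $A$ be a real matrix supported on $T\times T$. There are absolute constants $c,C$ such that $\|A\|_{\ell_2}\le c$ implies*
$$Ee^{m\langle A,\Xi\rangle}\le e^{Cm\|A\|_{\mathrm F}^2}.$$

*Proof.* Let $z_1,z_2,z_3$ be three latent rows restricted to $T$, and let $\xi$ be the sign vector of $(z_1-z_2,z_1-z_3)$. By Hoeffding's representation with ordered triples, it suffices to show
$$E\exp(\xi'B\xi-E\xi'B\xi)\le e^{C\|B\|_{\mathrm F}^2},\qquad B=\frac32\begin{pmatrix}0&A\\A'&0\end{pmatrix}.$$

The covariance of $(z_1-z_2,z_1-z_3)$ has eigenvalues in $[1/2,9/2]$. Following the splitting idea of [1], write this vector as $\Omega g+e/\sqrt2$, where $g,e$ are independent standard normal vectors and $\|\Omega\|_{\ell_2}\le2$. Then $\mu=E(\xi\mid g)=2\Phi(\sqrt2\,\Omega g)-1$ is centered and is a 3-Lipschitz function of $g$. Given $g$, the coordinates of $\zeta=\xi-\mu$ are independent, centered and bounded. Since $B$ has zero diagonal,
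$$\xi'B\xi-E\xi'B\xi=\zeta'B\zeta+2\mu'B\zeta+(\mu'B\mu-E\mu'B\mu).$$

By Hölder's inequality it suffices to bound the exponential moment of three times each term. For small $\|B\|_{\ell_2}$, the off-diagonal Hanson–Wright bound [14, proof of Theorem 1.1] gives $E(e^{3\zeta'B\zeta}\mid g)\le e^{C\|B\|_{\mathrm F}^2}$.

The other two moments are at most $Ee^{C_1\|B\mu\|^2}$, for an absolute $C_1$. For the second term this is Hoeffding's lemma. For the third it is the Maurey–Pisier inequality $Ee^{f(g)-Ef(g)}\le Ee^{\pi^2\|\nabla f(g)\|^2/8}$ [13]. With $\tilde g$ an independent standard normal vector, Gaussian concentration gives
$$Ee^{C_1\|B\mu\|^2}=Ee^{\sqrt{2C_1}\,\mu'B\tilde g}\le Ee^{9C_1\|B\tilde g\|^2}\le e^{18C_1\|B\|_{\mathrm F}^2},$$
provided that $36C_1\|B\|_{\ell_2}^2\le1$. $\square$

Recall that $\vartheta<1$, so that $\delta=\log p/n$.

*Step 1: weakly correlated sets.* We show that, with probability at least $1-p^{-4}$,
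$$\big\||\Xi|_F\big\|_{\ell_2}\le C\vartheta^{1-q}\tag{13}$$
for every weakly correlated $T$ with $|T|\le d$ and every graph $F$ on $T$ with $\deg F\le k$.

Put $\omega^2=\delta+k\epsilon$. Since $k\le2\vartheta^{-q}$, we have $\omega^2\le3\vartheta^{2-q}$ and $2\omega\sqrt k\le5\vartheta^{1-q}$. For $|T|=t$, let $\mathcal B(T,F)$ be the set of symmetric matrices $A$ supported on $F$ with $\|A\|_{\mathrm F}\le\omega\sqrt t$ and $\|A\|_{\ell_2}\le5$.

This is a symmetric convex body of dimension at most $kt$. It has a $1/2$-net, in its own norm, of at most $5^{kt}$ points. There are at most $(pd^k)^t$ pairs $(T,F)$ with $|T|=t$. For a large constant $L$, Lemma 4 applied to a small multiple of a net point $A$ gives
$$\Pr(\langle A,\Xi\rangle>L\omega^2t)\le e^{-cLn\omega^2t}=(pd^k)^{-cLt}.$$
By a union bound, with probability at least $1-p^{-4}$,
$$\langle A,\Xi\rangle\le2L\omega^2|T|\qquad\text{for all }(T,F)\text{ and all }A\in\mathcal B(T,F).\tag{14}$$

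Assume (14) and fix $(T,F)$. Let $\beta^2$ be the maximum of $\|\Xi_{F[T']}\|_{\mathrm F}^2/|T'|$ over nonempty $T'\subset T$, where $F[T']$ is the induced graph. Every principal submatrix of $|\Xi|_F$ then has a row of Euclidean norm at most $\beta$.

Remove such rows, with their columns, one at a time. This writes $|\Xi|_F=O+O'$, where each row of $O$ has norm at most $\beta$ and each column has at most $k$ nonzero entries. Cauchy–Schwarz gives $\|Ox\|^2\le k\beta^2\|x\|^2$, so
$$\big\||\Xi|_F\big\|_{\ell_2}\le2\beta\sqrt k.$$
If $\beta>0$ and $T'$ attains the maximum, it follows that $A=(\omega/\beta)\Xi_{F[T']}$ belongs to $\mathcal B(T',F[T'])$. Then (14) reads $\omega\beta|T'|\le2L\omega^2|T'|$. Thus $\beta\le2L\omega$, which proves (13).

*Step 2: arbitrary sets.* Hoeffding's inequality [7] gives $\max_{i,j}|\Xi_{ij}|\le C\delta^{1/2}$ with probability at least $1-p^{-4}$. Assume this bound and (13). Let $F$ be any graph on $d$ features with $\deg F\le2\bar k$.

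Each vertex has at most $4s$ edges with $|\sigma_{ij}|>1/4$. These edges contribute at most $Cs\delta^{1/2}\le Cs\vartheta^{1-q}$ to $\||\Xi|_F\|_{\ell_2}$. Delete them from $F$.

Put $r=32\lceil s\rceil/(1-q)$. Include each vertex in a random set $V$ independently with probability $1/r$. Let $T$ consist of those $i\in V$ that have at most $k$ neighbours in $V$ and satisfy $\sum_{j\in V\setminus\{i\}}|\sigma_{ij}|\le1/2$. Then (13) applies to $(T,F[T])$.

Condition on both ends of an edge $ij$ lying in $V$. Vertex $i$ can be excluded from $T$ only if $V\setminus\{i,j\}$ contains at least $k$ of its neighbours, or contributes more than $1/4$ to its correlation sum. By Markov's inequality and (4), these events have probabilities at most $1/16$ and $1/8$. The same holds for $j$. So each edge lies in $F[T]$ with probability at least $1/(2r^2)$.

For a vector $x$ with nonnegative entries, it follows that
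$$x'|\Xi|_Fx\le2r^2E_V\big[x'|\Xi|_{F[T]}x\big]\le Cr^2\vartheta^{1-q}E_V\sum_{i\in V}x_i^2=Cr\vartheta^{1-q}\|x\|^2.$$
Such vectors determine the norm of a nonnegative symmetric matrix. By (10) and $\bar k/n\le Cs\vartheta^{1-q}$, we conclude that, with probability at least $1-2p^{-4}$,
$$\|\hat\Sigma-\Sigma_{\hat S}\|_*\le Cs\vartheta^{1-q},\tag{15}$$
whatever the selected set is.

*Step 3: the estimator.* Let $F^*$ join the pairs in $\hat S$ with $|\sigma_{ij}|>\vartheta$. By (2), $\deg F^*\le\bar k$. Both $\|\hat\Sigma-\hat\Sigma_{F^*}\|_*$ and $\|\hat\Sigma-\Sigma_{F^*}\|_*$ are at most $\|\hat\Sigma-\Sigma_{\hat S}\|_*+2\bar k\vartheta$.

The matrix $\hat\Sigma_{\hat F}-\Sigma_{F^*}$ is supported on a graph of degree at most $2\bar k$. The minimality of $\hat F$ therefore gives
$$\|\hat\Sigma_{\hat F}-\Sigma_{F^*}\|_{\ell_2}\le\|\hat\Sigma_{\hat F}-\Sigma_{F^*}\|_*\le2\|\hat\Sigma-\Sigma_{\hat S}\|_*+4\bar k\vartheta.$$
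By (4), $\|\Sigma_{\hat S}-I-\Sigma_{F^*}\|_{\ell_2}\le Cs\vartheta^{1-q}$. So the error of $\tilde\Gamma$ is at most $Cs\vartheta^{1-q}$ when (15) holds. The complement contributes at most $8d^2p^{-4}\le8n^{-2}$ to the risk. This proves (9). $\square$

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Apply Lemma 1 with $k=1$, $N=p-1$, $Y_0=X^1\sim N(0,I_n)$ and $\mu=N(Y_0,I_n)$. The $V_j$ are the other columns. Take $w_1(v)\propto e^{-\eta\|v\|^2/2}$ with $\eta^2=\delta/12$, and let $\hat S$ consist of feature 1 and the column $V_{J_1}$.

The normalizing constant of $w_1$ is common to all columns. Under $P$, the rule can therefore use the symmetric scores $\arctan(e^{-\eta\|V_j\|^2/2}/e_j)$, with score 2 for feature 1. It is a marginal filter, and the selected correlation is $2^{-1/2}$.

Under $Q$, the planted column has conditional law $N(Y_0/(1+\eta),I_n/(1+\eta))$. Given $J_1$, the data follow (1), the rule is constant, and the selected correlation is $(2+\eta)^{-1/2}$. A Gaussian integral gives
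$$\{Ew_1(Y_1)\}^{1/n}=\frac{1+\eta}{\sqrt{1+2\eta}}\,E\exp\Big\{\frac{\eta^2y_0^2}{(1+\eta)(1+2\eta)}\Big\}\le\Big(\frac{1+\eta^2}{1-2\eta^2}\Big)^{1/2}\le e^{3\eta^2}.$$
Hence $\mathrm{KL}(Q,P)\le p^{1/4}/(p-2)\le1/4$. The two correlations differ by at least $c\eta$, and the testing argument before (7) finishes the proof. $\square$

*Proof of Proposition 2.* Fix a large constant $C_2\ge8$. If $\log p\le C_2\log d$, the claim follows from Theorem 1. Otherwise $\delta\ge C_2\epsilon$ for large $n$, because (3) forces $\epsilon\to0$. Put $b=\delta^{1/2}/4$. By Theorem 3, if $\kappa\le d$, then with probability at least $0.9$ all correlations in a fixed set of $d$ features are estimated within $b/4$.

Suppose that $\lambda\ge b/2$. Take one equicorrelated block with correlation $b/4$ and size $1+\lfloor s(b/4)^{-q}\rfloor\le d$, with all other features independent. Select a fixed set containing the block. With probability at least $0.9$, thresholding erases every off-diagonal entry of the block, and the error is at least $csb^{1-q}$.

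Suppose that $\lambda<b/2$. Use the star construction (iii) with $k=d$ and $r=1$. The total variation bound of Section 2.1 still holds, since it does not use the second condition in (6). Under $Q$, all $d-1$ estimated correlations with the center exceed $b/2$ with probability at least $0.9$. Under $P$, where $\Sigma=I$, this event therefore has probability at least $0.4$. On it, the error is at least $\sqrt{d-1}\,b/2$. This is at least $csb^{1-q}$, because $sb^{-q}\le C\sqrt n$ by (3). $\square$

## REFERENCES

[1] Barber, R. F. & Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics* **46**, 3422–3450.

[2] Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics* **41**, 802–837.

[3] Bourgon, R., Gentleman, R. & Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. *Proceedings of the National Academy of Sciences* **107**, 9546–9551.

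[4] Cai, T. & Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics* **40**, 2389–2420.

[5] Guo, Z. & Zhang, C.-H. (2019). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.

[6] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19**, 293–325.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[8] Levina, E. & Vershynin, R. (2012). Partial estimation of covariance matrices. *Probability Theory and Related Fields* **153**, 405–419.

[9] Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *The Annals of Applied Probability* **8**, 849–867.

[10] Liu, H., Han, F., Yuan, M., Lafferty, J. & Wasserman, L. (2012). High dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics* **40**, 2293–2326.

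[11] Mai, Q. & Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. *Biometrika* **100**, 229–234.

[12] Mitra, R. & Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

[13] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Springer.

[14] Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

[15] Song, E. C., Cuff, P. & Poor, H. V. (2016). The likelihood encoder for lossy compression. *IEEE Transactions on Information Theory* **62**, 1836–1849.

[16] Xue, L. & Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *The Annals of Statistics* **40**, 2541–2571.

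[17] Xue, L. & Zou, H. (2014). Optimal estimation of sparse correlation matrices of semiparametric Gaussian copulas. *Statistics and Its Interface* **7**, 201–209.

[18] Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

[19] Zrnic, T. & Fithian, W. (2024). Locally simultaneous inference. arXiv:2212.09009.
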